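# Minimax M-estimation under Adversarial Corruption with $m$ Equations in $d$ Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

One estimating equation suffices for minimax estimation of a scalar mean under adversarial corruption. We determine what $m$ equations can achieve in $\mathbb R^d$, allowing arbitrary estimating functions and nuisance parameters. Let a fraction $\eta<1/2$ of the data be corrupted, and let the directional moments of order $1+\varepsilon\le2$ be bounded. We construct a system of $d(d+3)/2$ equations that always has a root, and whose every root attains the finite-sample minimax rate. For $2d\le m\le d^2$ and fixed $\eta$, the optimal bias is $d/\sqrt m$ up to a factor $\log^2d$. For $d^{1.95}\le m\le d^2$ we determine it up to constants, uniformly in $\eta$ and $\varepsilon$. Under higher moment assumptions the optimal bias is a staircase in $m$, with steps exactly at the even powers of $d$. For sub-Gaussian data and even $r\lesssim\log(1/\eta)$, it has order $\sqrt r\,\eta^{1-1/r}$ throughout $d^r\lesssim m\ll d^{r+2}$. The lower bounds are unconditional.

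## 1. Introduction

An M-estimator sees the data only through the averages in its estimating equations. For a scalar mean this restriction costs nothing. Bhatt et al. (2022) showed that one equation, built from a bounded version of the influence function of Catoni (2012), attains the minimax error under heavy tails and adversarial corruption.

For vectors, the familiar M-estimators lose powers of the dimension, and the known minimax procedures rely on filtering, tournaments or semidefinite programming. We ask how much of this loss is inherent in M-estimation. The problem is to find the smallest $\varrho=\varrho(m,d,\eta)$ for which some system of $m$ equations guarantees
$$|\widehat\mu-\mu|\le\varrho$$
in large samples. The answer takes different forms below and above two moments.

### 1.1. At Most Two Moments, $\varepsilon\le1$

With $n\gtrsim d$ observations and failure probability $\delta$, the minimax error over all estimators has order $(\eta+(d+\log(1/\delta))/n)^{\varepsilon/(1+\varepsilon)}$ (Cherapanamjeri et al., 2020). In particular, the minimax bias is dimension-free.

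The classical M-estimators fall well short of this:

(i) The coordinatewise and geometric medians use $d$ equations and can have bias of order $\eta\sqrt d$ (Lai et al., 2016; Diakonikolas et al., 2016).

(ii) Monotone affine equivariant M-estimators of location and scatter use order $d^2$ equations, but their breakdown point is $O(1/d)$ (Maronna, 1976).

These facts concern particular estimating functions. They leave open what the best ones can do.

### 1.2. Higher Moments, $\varepsilon>1$

A bound on the $r$th moments lowers the minimax bias to order $\eta^{1-1/r}$. Sum-of-squares algorithms attain this when the moments are certifiably bounded (Hopkins and Li, 2018; Kothari et al., 2018), which includes all sub-Gaussian laws (Diakonikolas et al., 2025). Evidence that the improvement is expensive comes from hardness reductions (Hopkins and Li, 2019) and from statistical queries of limited precision (Diakonikolas et al., 2017; 2022a). Neither applies to exact equations with arbitrary estimating functions.

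### 1.3. Main Results

1. We give an M-estimator with $d(d+3)/2$ equations whose every root is minimax in finite samples. It tolerates any $\eta<1/2$, with constants independent of $d$ and $\varepsilon\in(0,1]$ (Theorem 3.1).

2. For fixed $\eta$, we show that the optimal bias with $2d\le m\le d^2$ equations is $d/\sqrt m$, up to $\log^2d$ (Theorem 4.1). For $m\ge d^{1.95}$ we obtain its exact order in all four parameters. Using fewer equations has the effect of multiplying $\eta$ by $d^2/m$ (Theorem 4.2).

3. We determine the optimal bias beyond $d^2$ equations (Theorem 6.1). Between consecutive even powers of $d$, additional equations improve it by at most a constant factor.

| Number of equations | $p$th moments, $1<p\le2$ | $p$th moments, $p$ even | Sub-Gaussian |
|---|---|---|---|
| $2d\le m\le d^2$ | $d/\sqrt m$ | $d/\sqrt m$ | $d/\sqrt m$ |
| $2d^r\le m=o(d^{r+2})$, $r\ge 2$ even | $\eta^{1-1/p}$ | $\eta^{1-1/\min(p,r)}$ | $\min_{s=2,4,\dots,r}\sqrt s\,\eta^{1-1/s}$ |

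*Table 1.* Order of the optimal bias as $d\to\infty$ with $\eta$ fixed. The first row omits a factor $\log^2d$ and the dependence on $\eta$.

### 1.4. Other Related Work

Van Parys and Zwart (2026) prove large-deviation optimality of scalar M-estimators without contamination. The number of equations needed to identify a functional exactly is studied in the theory of elicitation complexity (Frongillo and Kash, 2021). Here any sufficiently accurate functional is allowed.

Several ingredients have precedents. Our estimator combines norm clipping (Catoni and Giulini, 2018) with outlier scores given by a density matrix (Dong et al., 2019). The proof of Theorem 4.1 uses the Gaussian steps of stochastic localization (Eldan, 2013), steered as in discrepancy walks (Lovett and Meka, 2015), and an inequality of Bizeul and Klartag (2025). The normalization used for Theorem 4.2 is of the type introduced by Lewis (1978). Matching moments by quadrature along a hidden direction follows Diakonikolas et al. (2017). The reduction from arbitrary functions to low-degree polynomials is in the spirit of Chan et al. (2016).

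## 2. Contamination Model

Let $X_1,\dots,X_n\in\mathbb R^d$ be independent with law $P$ and mean $\mu_P$. An adversary inspects them and replaces at most $\eta n$, producing $\tilde X_1,\dots,\tilde X_n$. We fix $\eta_0<1/2$ and take $0<\eta\le\eta_0$. Constants $c,C>0$, and those in $\asymp$, depend only on $\eta_0$ unless other parameters appear as subscripts.

Write $p=1+\varepsilon$ and $Q(f)=\int f\,dQ$. Define
$$\mathcal P_p=\Big\{P:\ \sup_{|u|=1}\mathbb E_P|\langle u,X-\mu_P\rangle|^p\le1\Big\}.$$
A moment bound $\upsilon$ in place of $1$ multiplies all errors by $\upsilon^{1/p}$.

**Definition 2.1.** An *M-estimator with $m$ equations* consists of a set $\Theta$, a map $\Psi:\mathbb R^d\times\Theta\to\mathbb R^m$ that is Borel in its first argument, and a map $T:\Theta\to\mathbb R^d$. A *root* for a law $Q$ is a point $\vartheta$ such that $Q(\Psi(\cdot,\vartheta))$ exists and equals zero. The estimator reports $T(\vartheta)$ at a root for the empirical law.

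The optimal asymptotic bias over a class $\mathcal P$ is
$$\mathsf B_m(\mathcal P,\eta)=\inf_{\Theta,\Psi,T}\ \sup\big\{|T(\vartheta)-\mu_P|:\ P\in\mathcal P,\ \mathrm{TV}(P,Q)\le\eta,\ \vartheta\text{ a root for }Q\big\}.$$
The infimum is over systems that have a root for every such $Q$, and the system may depend on $\mathcal P$ and $\eta$. All roots must be counted. Otherwise one could take $\Psi=0$ and hide any estimator in the choice of root.

For $|z|=\eta^{-1/p}/2$, the law $(1-\eta)\delta_0+\eta\delta_z$ belongs to $\mathcal P_p$ and is also a contamination of $\delta_0$. Hence, for every $m$,
$$\mathsf B_m(\mathcal P_p,\eta)\ge\eta^{1-1/p}/4.\tag{1}$$

## 3. Robust M-estimator for $\varepsilon\le1$

Let $\mathcal M$ be the set of positive semidefinite matrices of trace one. For $M\in\mathcal M$ put
$$\psi_M(x)=\frac{x}{\max\{1,\ (x^\top Mx)^{1/2},\ |x|/\sqrt d\}}.$$

**Spectral M-estimator:** The unknowns are $\theta\in\mathbb R^d$ and a symmetric matrix $Z$. Let $M$ be the Frobenius projection of $Z$ onto $\mathcal M$, and let $\psi_i=\psi_M(\alpha(\tilde X_i-\theta))$. Report $\widehat\mu=\theta$ at any solution of
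$$\frac1n\sum_{i=1}^n\psi_i=0,\qquad\frac1n\sum_{i=1}^n\psi_i\psi_i^\top=Z-M.\tag{2}$$

For $d=1$ this is the estimator of Huber (1964). In general, the second equation places $M$ on the top eigenspace of $\frac1n\sum\psi_i\psi_i^\top$. Since $\psi_i^\top M\psi_i\le1$, that matrix has operator norm at most one for every data set. This property plays the role of a bounded influence function.

**Theorem 3.1.** *There are $c_0,C>0$ such that the following holds. Let $\varepsilon\in(0,1]$, $P\in\mathcal P_p$ and $\delta\in(0,1)$. Suppose that $\zeta:=(d+\log(2/\delta))/n\le c_0$, and set $\alpha=\min\{\eta+\zeta,c_0\}^{1/p}$. Eq. (2) has a root for every data set. With probability at least $1-\delta$, for every corruption, every root satisfies*
$$|\widehat\mu-\mu_P|\le C\Big(\eta+\frac{d+\log(2/\delta)}n\Big)^{\frac\varepsilon{1+\varepsilon}}.$$

### 3.1. Minimax Lower Bound

The term $\eta$ is necessary by the example behind Eq. (1). The other terms are necessary for $\delta<1/4$ by Cherapanamjeri et al. (2020, Theorem 1.3). Thus Eq. (2) is minimax among all estimators, up to constants.

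### 3.2. Comparison with Earlier Estimators

The tolerance proved by Bhatt et al. (2022) is 36% at $\varepsilon=1$ and tends to zero with $\varepsilon$. Theorem 3.1 allows any $\eta_0<1/2$, for all $\varepsilon\in(0,1]$ and all $d$. For finite variance, filtering also reaches $1/2$ (Hopkins et al., 2020).

The closest constructions are the reweighted mean of Dalalyan and Minasyan (2022) and the programs with benign stationary points of Cheng et al. (2020) and Zhu et al. (2022); see also Oliveira et al. (2026). The first three optimize one weight per observation. The number of unknowns in Eq. (2) does not depend on $n$.

## 4. Minimax Bias with $m\le d^2$ Equations

Restricting the second equation in Eq. (2) to diagonal blocks reduces the number of equations. The next theorems show that this simple device is essentially optimal. Put $D=d^2/m$.

**Theorem 4.1.** *Let $\varepsilon\in(0,1]$, $2d\le m\le d^2$ and $t=\eta\sqrt D/\log^2d$. Then*
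$$c\max\big\{t^{\frac\varepsilon{1+\varepsilon}},\,t\big\}\ \le\ \mathsf B_m(\mathcal P_p,\eta)\ \le\ C\max\big\{(\eta D)^{\frac\varepsilon{1+\varepsilon}},\,(\eta D)^{1/2}\big\}.$$
*In particular,*
$$\frac{c\,\eta}{\log^2d}\cdot\frac d{\sqrt m}\ \le\ \mathsf B_m(\mathcal P_p,\eta)\ \le\ C\frac d{\sqrt m}.$$

**Theorem 4.2.** *If in addition $m\ge d^{1.95}$, then*
$$\mathsf B_m(\mathcal P_p,\eta)\asymp\max\Big\{\Big(\frac{\eta d^2}m\Big)^{\frac\varepsilon{1+\varepsilon}},\ \Big(\frac{\eta d^2}m\Big)^{1/2}\Big\}.$$

### 4.1. Corruption Tolerance

In the range of Theorem 4.2, the bias stays bounded exactly when $\eta=O(m/d^2)$. This tolerance is governed by the number of equations and does not depend on $\varepsilon$. Since $\mathsf B_m$ decreases with $m$, it also follows that for fixed $\varepsilon$ the size of Eq. (2) is optimal up to a constant factor.

### 4.2. How the Lower Bounds Arise

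Fix a root for a Gaussian reference law. A different clean law can be contaminated so as to have the same root, unless some nonnegative affine function of the $m$ estimating functions detects the change. These nonnegative functions form a convex body of dimension at most $m$.

For Theorem 4.1 we move the Gaussian mean in directions that this body barely sees. For Theorem 4.2 we hide the variance of the outliers in a small change of the clean covariance. Both constructions only add outliers, so the lower bounds also hold in Huber's model.

## 5. Application: Loss Minimization and Aggregation from Sums

**Corollary 5.1.** *Each of the following has worst-case bias at least $\mathsf B_m(\mathcal P,\eta)$, provided it is defined for every contaminated law:*

*(i) a function of an arbitrary stationary point of $\vartheta\mapsto Q(\rho(\cdot,\vartheta))$ on $\mathbb R^m$, where differentiation under the integral is valid;*

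*(ii) a deterministic procedure that learns the exact expectations of $m$ adaptively chosen bounded functions.*

For convex $\rho$, part (i) concerns the minimizers. For nonconvex $\rho$, it says that a loss with too few parameters must have a bad stationary point. Part (ii) covers a server that receives only sums of its clients' messages. In any number of rounds, $m$ numbers per client leave a bias of order at least $\eta d/(\sqrt m\log^2d)$.

**Remark 1.** These bounds concern fixed equations in the large-sample limit. They do not cover procedures whose random choices are hidden from the adversary, such as the streaming algorithm of Diakonikolas et al. (2022b).

## 6. Generalization to Higher Moments

Replacing $\psi_i\psi_i^\top$ by $\psi_i^{\otimes r}$ gives a system of at most $2d^r$ equations, defined in Appendix A.1. Let $\mathcal S$ be the sub-Gaussian class of laws with $(\mathbb E|\langle u,X-\mu_P\rangle|^q)^{1/q}\le\sqrt q$ for all unit $u$ and all $q\ge1$.

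**Theorem 6.1.** *Fix $\eta$ and an even $r\ge2$. Let $m=m_d$ satisfy $2d^r\le m=o(d^{r+2})$. For all sufficiently large $d$,*
$$\mathsf B_m(\mathcal S,\eta)\asymp\min_{s\in\{2,4,\dots,r\}}\sqrt s\,\eta^{1-1/s},$$
*with constants independent of $r$ and $\eta$. Moreover, for every $p\ge r$,*
$$c\,p^{-1/2}\eta^{1-1/r}\le\mathsf B_m(\mathcal P_p,\eta)\le C\eta^{1-1/r}.$$

For even $p$ and small fixed $\eta$, the minimax order $\eta^{1-1/p}$ therefore takes $\Theta(d^p)$ equations. The sub-Gaussian order $\eta\sqrt{\log(1/\eta)}$ takes $d^{\Theta(\log(1/\eta))}$ equations.

## 7. Conclusion

M-estimation can be minimax under adversarial corruption in every dimension, and Table 1 gives its optimal bias as a function of the number of equations.

Three questions remain open. For $m<d^{1.95}$, our bounds differ by $\log^2d$ and in their dependence on $\eta$. For $p>2$ that is not an even integer, Theorem 6.1 shows that the minimax order requires $\Omega(d^{2\lceil p/2\rceil})$ equations, and we have no matching construction. Finally, we prove that Eq. (2) has a root but do not bound the time needed to find one.

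## A. Proofs of Main Results

The cited inequalities (B1)–(B4) are stated in Appendix B. For matrices and linear maps, $\|\cdot\|$ is the operator norm.

### A.1. The Estimating System

We treat all versions of the estimator together. Let $r\ge2$ be even. Split the coordinates into at most $J$ blocks, with $J=1$ if $r>2$. Let $\mathcal M$ be the convex hull of the tensors $u^{\otimes r}$, where $u$ is a unit vector supported on one block, and let $E$ be its linear span. Put
$$|x|_M=\langle M,x^{\otimes r}\rangle^{1/r},\qquad\|x\|_M=\max\{|x|_M,|x|/\sqrt d\},\qquad\psi_M(x)=x/\max\{1,\|x\|_M\}.$$
Here $\|\cdot\|_M$ is a norm bounded by the Euclidean norm. With $M=\mathrm{proj}_{\mathcal M}Z$ and $\psi=\psi_M(\alpha(x-\theta))$, the equations for $(\theta,Z)\in\mathbb R^d\times E$ are
$$Q(\psi)=0,\qquad S:=\mathrm{proj}_EQ(\psi^{\otimes r})=Z-M.\tag{3}$$

*Existence.* Choose $R\ge1/\alpha$ with $Q(|x|>R/3)<1/(4\sqrt d)$. If $|\theta|=R$ and $|x|\le R/3$, then $\langle\theta/R,\psi\rangle\le-1/2$. Since $|\psi|\le\sqrt d$, we get $\langle\theta,Q(\psi)\rangle<0$ whenever $|\theta|=R$.

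By Brouwer's theorem, the continuous map
$$(\theta,M)\mapsto\big(\mathrm{proj}_{\{|\cdot|\le R\}}(\theta+Q(\psi)),\ \mathrm{proj}_{\mathcal M}(M+S)\big)$$
has a fixed point. The boundary inequality forces $Q(\psi)=0$ there, and $Z=M+S$ gives a root.

*Bounded influence.* At a root, $\langle S,M'-M\rangle\le0$ for all $M'\in\mathcal M$. Applying Cauchy–Schwarz across blocks gives, for every unit $u$,
$$Q(\langle u,\psi\rangle^r)\le J\lambda,\qquad\lambda:=Q(|\psi|_M^r)\le1.\tag{4}$$

**Lemma A.1.** *Fix a root and a point $\mu$. Write $\alpha(\mu-\theta)=\Delta u$ with $|u|=1$ and $\Delta\ge0$. Put $Y=\alpha(x-\mu)$, $U=\langle u,Y\rangle$ and $H=4\max\{\|Y\|_M,|U|\}$. Let $P'\le Q$ be a measure of mass at least $1-\tau$ with $P'(\min\{1,H\}^r)\le b$.*

*(a) If $|P'(U)|\le b$, $P'(|U|\mathbf 1_{|U|>1})\le b$ and $J\tau\le b\le1/100$, then $\Delta\le10b$.*

*(b) If $r=2$, $J=1$, $\xi:=(1-2\tau)/10>0$ and $b\le\xi^3$, then $\Delta\le1$.*

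*Proof.* (a) Let $A=\{H\le1\}$. Then $P'(A)\ge1-2b$ and $P'(|U|\mathbf 1_{A^c})\le2b$. Everywhere, $\langle u,\psi\rangle\ge-|U|$. Apply Hölder's inequality and Eq. (4) to $Q-P'$. The first equation in Eq. (3) then gives
$$P'(\langle u,\psi\rangle\mathbf 1_A)\le2b+b^{1-1/r}\lambda^{1/r}.\tag{5}$$
If $\Delta>1/2$, then on $A$ we have $\langle u,\psi\rangle\ge(\Delta-\frac14)/\max\{1,\Delta+\frac14\}\ge\frac14$, which contradicts Eq. (5).

So $\Delta\le1/2$, and $\psi=Y+\Delta u$ on $A$. The left side of Eq. (5) is then at least $(1-2b)\Delta-3b$. Minkowski's inequality gives $\lambda^{1/r}\le(2b)^{1/r}+b^{1/r}+\Delta$. Hence $(1-2b-\sqrt b)\Delta\le8b$.

(b) Let $A=\{H\le4\xi\}$ and $Q'=Q-P'|_A$. The mass $\tau'$ of $Q'$ is at most $\tau+\xi$. Suppose $\Delta>1$. On $A$ we have $\langle u,\psi\rangle\ge(\Delta-\xi)/(\Delta+\xi)\ge1-2\xi$.

By Eq. (4), $Q'(\langle u,\psi\rangle^2)\le\tau'+4\xi$. The inequality $|t|\le(1+t^2)/2$ then gives $Q'(|\langle u,\psi\rangle|)\le\tau'+2\xi$. Therefore
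$$0=Q(\langle u,\psi\rangle)\ge(1-\tau')(1-2\xi)-\tau'-2\xi\ge4\xi,$$
a contradiction. □

**Lemma A.2.** *Let $p\le r=2$ or $p=r$. Suppose that $J\eta\le1/100$, or that $J=1$ and $r=2$. For a suitable $\alpha$, the bias of Eq. (3) over $\mathcal P_p$ is at most $C(J\eta)^{1-1/p}$.*

*Proof.* Take $\mu=\mu_P$. We first check that
$$P(|Y|_M^p)^{1/p}\le\alpha\sqrt{\pi/2},\qquad P\big((|Y|/\sqrt d)^p\big)^{1/p}\le\alpha\sqrt{\pi/2}.\tag{6}$$
For $p=r$, average the directional moment bounds, using Jensen's inequality for the second claim. For $p\le r=2$, let $g\sim\mathcal N(0,M)$. Then $|y|_M^p\le(\pi/2)^{p/2}\mathbb E|\langle g,y\rangle|^p$ and $\mathbb E|g|^p\le1$, which gives the first claim. The second is the case $M=I/d$.

Thus $P(H^p)\le(15\alpha)^p$. Set $\alpha=b^{1/p}/15$ and $P'=P\wedge Q$, so that $P'(\min\{1,H\}^r)\le b$.

If $J\eta\le1/100$, take $b=J\eta$. Hölder's inequality on $P-P'$ gives $|P'(U)|\le\eta^{1-1/p}\alpha\le b$, and $P'(|U|\mathbf 1_{|U|>1})\le\alpha^p\le b$. Lemma A.1(a) bounds the error by $150b^{1-1/p}$.

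Otherwise $\eta>1/100$. Lemma A.1(b), with $\tau=\eta_0$ and $b=\xi^3$, bounds the error by a constant. □

### A.2. Proof of Theorem 3.1

Existence was shown above. Put $a=\alpha^p\ge\zeta$, $Y_i=\alpha(X_i-\mu_P)$ and $Y_i'=Y_i\mathbf 1\{|Y_i|\le\sqrt d\}$. By Eq. (6), $\mathbb P(Y_i\ne Y_i')\le2a$ and $\mathbb E|Y_i'|^2\le2da$.

Let $\chi$ be either $t\mapsto\max\{-1,\min\{t,1\}\}$ or its square. For unit $u$, both $|\mathbb E\chi(\langle u,Y_i\rangle)|$ and $\mathbb E\chi(\langle u,Y_i\rangle)^2$ are at most $a$. Symmetrize, replace $Y_i$ by $Y_i'$, and apply the contraction inequality. This bounds the expected supremum over $u$ of the centered empirical average by $4a+8\sqrt{2da/n}\le16a$. By (B4), with probability at least $1-\delta$, both choices of $\chi$ satisfy
$$\sup_{|u|=1}\Big|\frac1n\sum_i\chi(\langle u,Y_i\rangle)\Big|\le Ca.\tag{7}$$

For $g\sim\mathcal N(0,M)$,
$$\min\{1,|y|_M^2\}\le4\,\mathbb E\min\{1,\langle g,y\rangle^2\}\le4\,\mathbb E\big[(1+|g|^2)\min\{1,\langle g/|g|,y\rangle^2\}\big].$$
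So Eq. (7) implies $\frac1n\sum_i\min\{1,|Y_i|_M^2\}\le Ca$ for all $M\in\mathcal M$, including $I/d$.

Now fix a corruption and a root, and let $u$ be as in Lemma A.1. Let $P'$ put mass $1/n$ on each uncorrupted observation with $|\langle u,Y_i\rangle|\le1$. Its missing mass and $|P'(U)|$ are at most $\eta+Ca$, and $P'(\min\{1,H\}^2)\le Ca$.

Take $c_0$ small enough. If $\eta+\zeta\le c_0$, Lemma A.1(a) gives error at most $Ca/\alpha=Ca^{1-1/p}$. Otherwise Lemma A.1(b), with $\tau=(\eta_0+1/2)/2$, gives error at most $c_0^{-1/p}\le c_0^{-1}(\eta+\zeta)^{1-1/p}$. □

### A.3. Reduction for the Lower Bounds

Let $\gamma=\mathcal N(0,I_d)$ with $d\ge2$, and let $\varphi:\mathbb R^d\to\mathbb R^m$ satisfy $\gamma(\varphi)=0$. Put
$$V=\mathrm{span}(1,\varphi_1,\dots,\varphi_m)\subset L^1(\gamma),\qquad\mathcal C=\{g\in V:\ g\ge0,\ \gamma(g)=1\}.$$
Let $h$ be the sum of the absolute values of an Auerbach basis of $V$. Then $\gamma(h)\le m+1$, and $|g|\le\|g\|_1h$ for all $g\in V$. Define
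$$L=\log((m+1)d^2),\qquad\Omega=\{h\le e^L\},\qquad\mathcal K=\{g\mathbf 1_\Omega+2\cdot\mathbf 1_{\Omega^c}:\ g\in\mathcal C\}.$$
We have $\gamma(\Omega^c)\le d^{-2}$. The set $\mathcal K$ is compact and convex, of dimension at most $m$, and its elements satisfy
$$0\le f\le e^L,\qquad\gamma(f)\le1+2d^{-2}.\tag{8}$$

**Lemma A.3.** *Let $\eta\le1/2$, and let $G\ll\gamma$ be a law with $\sup_{f\in\mathcal K}G(f)\le1+\eta$. Then $G(\Omega^c)\le\eta$, and $P=G(\cdot\mid\Omega)$ satisfies $(1-\eta)P(\varphi)+\eta O(\varphi)=0$ for some finitely supported law $O$.*

*Proof.* Taking $g=1$ gives $\pi:=G(\Omega^c)\le\eta$. For every $g\in\mathcal C$,
$$P(g)\le\frac{1+\eta-2\pi}{1-\pi}\le1+\eta<\frac1{1-\eta}.$$
Let $F$ be the smallest linear subspace containing $\varphi$ almost surely. Since $\varphi$ is essentially bounded on $\Omega$, the point $z=-(1-\eta)P(\varphi)/\eta\in F$ is well defined. We must show that $z\in\mathrm{conv}(\varphi(\mathbb R^d)\cap F)$.

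Otherwise a nonzero linear functional $l$ on $F$ satisfies $l(\varphi)\ge l(z)$ almost surely. The function $l(\varphi)$ is centered, and it is not almost surely zero by the minimality of $F$. So $l(z)<0$. Then $g=1-l(\varphi)/l(z)$ belongs to $\mathcal C$ and has $P(g)=1/(1-\eta)$, a contradiction. □

Call $(\eta',R)$ *attainable* if, for every $\varphi$, there is a nondegenerate Gaussian $G$ with covariance at most $2I$, with $R\le|\mu_G|\le2R$, and with $\sup_{\mathcal K}G(f)\le1+\eta'$.

**Lemma A.4.** *Let $p\le2$, and let $(\eta',R)$ be attainable with $\eta'\le1/2$ and $R\ge4$. Then $\mathsf B_m(\mathcal P_p,\eta')\ge cR$. Moreover, $\mathsf B_m(\mathcal P_p,\eta)\ge c(\eta/\eta')^{1-1/p}$ for all $\eta\le\eta'$.*

*Proof.* Let $\beta=\eta/\eta'$, and let a superscript $\sigma$ denote dilation by $\sigma$. Take a root $\vartheta_0$ for $P_0=(1-\beta)\delta_0+\beta\gamma^\sigma$. Let $\varphi(x)$ be $\Psi(\sigma x,\vartheta_0)$ minus its $\gamma$-mean.

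Lemma A.3 at level $\eta'$ provides $P$ and $O$. Since $G(\Omega)\ge1/2$, we have $\mathrm{Cov}(P)\preceq4I$ and $|\mu_P-\mu_G|\le2$. Thus $R/2\le|\mu_P|\le3R$. Put
$$P_1=\frac{(1-\beta)\delta_0+(\beta-\eta)P^\sigma}{1-\eta}.$$
Then $\vartheta_0$ is also a root for $(1-\eta)P_1+\eta O^\sigma$, and $|\mu_{P_1}-\mu_{P_0}|\ge\beta\sigma R/4$. If $P_0,P_1\in\mathcal P_p$, the bias is at least half of this distance.

For $\beta=1$, both laws are in $\mathcal P_p$ with $\sigma=1/2$. For general $\beta$, we may take $\sigma=\beta^{-1/p}/(16R)$, because $P(\langle u,x\rangle^2)\le16R^2$ for unit $u$. □

Since $P\le2G$, a smaller absolute $\sigma$ gives the first conclusion for $\mathcal S$ as well. Up to scaling, $\mathcal S\subset\mathcal P_p\subset\mathcal P_2$ for $p>2$. This extends the first row of Table 1 to all three columns.

### A.4. Proof of Theorem 4.1

*Upper bound.* Split the coordinates into $B\le4D$ blocks of size at most $k=\lfloor m/d\rfloor-1$. Put $J=\min\{B,\max\{1,\lfloor1/(100\eta)\rfloor\}\}$. Form $\lceil B/J\rceil$ groups of at most $J$ blocks, and solve Eq. (3) with $r=2$ separately on each group. This uses at most $d+d(k+1)/2\le m$ equations.

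By Lemma A.2, the bias is at most $C\sqrt{B/J}\,(J\eta)^{1-1/p}$. If $J=B$, this is at most $C(\eta D)^{1-1/p}$. Otherwise $J\eta\asymp1$, and it is at most $C\sqrt{\eta D}$.

*Lower bound.* Put $\Lambda=c_1\sqrt D/\log^2d$ for a small absolute $c_1$. If $\Lambda<8$, Eq. (1) suffices. Otherwise $d$ is large, and we claim that $(\eta',\eta'\Lambda)$ is attainable for $4/\Lambda\le\eta'\le1/2$. Lemma A.4 with $\eta'=\max\{\eta,4/\Lambda\}$ then gives the theorem.

To prove the claim, write $\eta$ for $\eta'$ and put $R=\eta\Lambda$. Note that $\eta\ge1/d$ and $R^2\le d/8$.

**Step 1: a potential.** Consider the compact set
$$\mathcal X=\{(\mu,\Sigma):\ I/2\preceq\Sigma\preceq I,\ \ |\mu|^2=\mathrm{tr}(I-\Sigma)\le R^2\}.$$
Let $\ell_f=\mathcal N(\mu,\Sigma)(f)$, and let $df$ be normalized volume on $\mathcal K$ in its affine hull. With the absolute constant $C_1$ of Step 2, define
$$q=\frac{8m\log(8/\eta)}\eta,\qquad\lambda=\frac{5C_1^2q^2\log^3d}{d^2},\qquad\Phi(\mu,\Sigma)=\log\int_{\mathcal K}e^{q\ell_f}\,df.$$
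For $c_1$ small enough, $\lambda R^2\le q\eta/8$.

Let $(\mu,\Sigma)$ minimize $\Phi-\lambda|\mu|^2$ on $\mathcal X$. Comparison with $(0,I)$ and Eq. (8) give $\Phi(\mu,\Sigma)\le q(1+\eta/4)$.

Let $\ell^*=\max_{\mathcal K}\ell_f$. Shrink $\mathcal K$ by the factor $\eta/8$ towards a maximizer. Since $\ell_f\ge0$ on $\mathcal K$, we have $\ell_f\ge(1-\eta/8)\ell^*$ on the shrunken set. Hence $\Phi\ge q(1-\eta/8)\ell^*-m\log(8/\eta)$, and
$$\ell^*\le\frac{1+3\eta/8}{1-\eta/8}\le1+\eta.\tag{9}$$
It remains to show that $|\mu|=R$.

**Step 2: most directions are barely seen.** Let $\nu\propto e^{q\ell_f}df$, with barycenter $\bar f\in\mathcal K$. This measure is log-concave. So under $\nu$ we can write $f=\bar f+\langle\xi,F\rangle$, where $\xi$ is isotropic and log-concave in $\mathbb R^l$, $l\le m$, and $F:\mathbb R^d\to\mathbb R^l$ is bounded.

For $z\sim\gamma$ and $x=\mu+\Sigma^{1/2}z$, put $B=\mathbb E[F(x)z^\top]$. We claim that its nuclear norm satisfies
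$$\|B\|_*\le C_1\log^{3/2}d.\tag{10}$$

Let $\mathcal T$ be the support of the law of $F(x)/(1+\bar f(x))$. Since $f\ge0$, the gauge $y\mapsto\max\{0,\sup_{t\in\mathcal T}\langle-y,t\rangle\}$ is at most one at $\xi$. By (B1) and Gaussian symmetry, the seminorm $N(y)=\sup_{t\in\mathcal T}|\langle y,t\rangle|$ has standard Gaussian mean at most $C\log d$.

Choose an $l\times d$ contraction $A$ with $\mathrm{tr}(A^\top B)=\|B\|_*$. Adding an independent Gaussian completes $Az$ to a standard Gaussian vector, so Jensen's inequality gives $\mathbb EN(Az)\le C\log d$. By Hölder's inequality, Eqs. (8)–(9) and (B3),
$$\|B\|_*\le\mathbb E\big[(1+\bar f(x))N(Az)\big]\le\|1+\bar f(x)\|_{L/(L-1)}\,\|N(Az)\|_L\le C\sqrt L\log d.$$
This proves Eq. (10).

**Step 3: the minimizer reaches radius $R$.** Suppose $|\mu|<R$. The eigenvalue $1/2$ of $\Sigma$ has multiplicity at most $2R^2$. So the orthogonal complement of its eigenspace and of $\mu$ has dimension at least $d/2$. By Eq. (10), this complement contains a unit vector $v$ with
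$$|B\Sigma^{-1/2}v|^2\le8C_1^2d^{-2}\log^3d.$$
For small $|t|$, the curve $(\mu+tv,\ \Sigma-t^2vv^\top)$ stays in $\mathcal X$. Along it, the heat equation gives $\ell_f''(0)=0$, while $\ell_f'(0)=\mathbb E[f(x)\langle\Sigma^{-1/2}v,z\rangle]$. Therefore
$$\Phi''(0)=q^2\,\mathrm{Var}_\nu\big(\ell_f'(0)\big)=q^2|B\Sigma^{-1/2}v|^2<2\lambda.$$
Since $|\mu+tv|^2=|\mu|^2+t^2$, this contradicts minimality. □

### A.5. Hermite Estimates

Let $\mathcal H_j\subset L^2(\gamma)$ be the space of Hermite polynomials of exact degree $j$. Write $\|q\|_{\mathcal K}=\sup_{f\in\mathcal K}|\gamma(fq)|$. Below, $u$ is uniform on the unit sphere and $m\le d^{O(1)}$, so that $L=O(\log d)$. All estimates are uniform in $\varphi$.

**Lemma A.5.** *(i) A polynomial $q$ of degree at most $j$ satisfies $\|q\|_{\mathcal K}\le6L^{j/2}\|q\|_2$. For each linear map $B:(\mathbb R^d)^{\otimes N}\to\mathcal H_j$ there is an orthogonal projection $\Pi$ with*
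$$\|Bu^{\otimes N}\|_{\mathcal K}=\|B\Pi u^{\otimes N}\|_{\mathcal K},\qquad\mathbb E|\Pi u^{\otimes N}|\le(m+1)^{1/4}(N/d)^{N/4}.$$

*(ii) Let $1\le s\le d^{1/20}$. Let $a_u$ be a linear function of $u$ with norm at most $s$. Let the symmetric matrix $S_u$ be a linear function of $uu^\top$ with Frobenius-to-Frobenius norm at most $s^2$. On the set $U=\{\|S_u\|\le1/4\}$, let $\ell_{u,j}\in\mathcal H_j$ be the components of the density of $\mathcal N(a_u,I+S_u)$ relative to $\gamma$. For fixed $k\ge1$ and large $d$,*
$$\mathbb E\Big[\mathbf 1_U\sum_{j\ge k}\|\ell_{u,j}\|_{\mathcal K}\Big]\le C_k(m/d^k)^{1/4}(s^2L)^{k/2}.$$

*(iii) If $m=o(d^k)$, then $\mathbb E\|\mathrm{He}_k(\langle u,\cdot\rangle)\|_{\mathcal K}\to0$, where $\mathrm{He}_k$ is the monic Hermite polynomial.*

*Proof.* (i) Eq. (8) gives $\|f\|_{L/(L-1)}\le6$. The first claim follows from Hölder's inequality and (B3).

Let $\Pi$ project onto the span of $B^*\mathcal K$, which has dimension at most $m+1$. With $u'$ an independent copy of $u$, Cauchy–Schwarz in the Frobenius inner product gives
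$$\mathbb E|\Pi u^{\otimes N}|^2\le\sqrt{m+1}\,\big(\mathbb E\langle u,u'\rangle^{2N}\big)^{1/2}\le\sqrt{m+1}\,(N/d)^{N/2}.$$

(ii) Under $\mathcal N(a,I+S)$, the Hermite generating function $e^{\langle y,x\rangle-|y|^2/2}$ has mean $e^{\langle y,a\rangle+y^\top Sy/2}$. Comparing coefficients shows that $\ell_{u,j}=B_ju^{\otimes j}$ for a linear map with
$$\|B_j\|\le s^j\sqrt{j!}\sum_{i\le j/2}\frac1{(j-2i)!\,i!\,2^i}\le(5s)^j.$$
The last inequality bounds the $j$th coefficient of $e^{t+t^2/2}$ by evaluating at $t=\sqrt j$.

By (i), the $j$th term contributes at most $6(m+1)^{1/4}(5s\sqrt L)^j(j/d)^{j/4}$. For large $d$ and $j\le\sqrt d$, these bounds decrease by a factor of at least two at each step. Their sum therefore has the stated size.

For $j>\sqrt d$, note that replacing $(a,S)$ by $(\sqrt2a,2S)$ multiplies the $j$th component by $2^{j/2}$. On $U$, the new density has squared $L^2$ norm
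$$\det(I-4S^2)^{-1/2}\exp\big(2a^\top(I-2S)^{-1}a\big)\le e^{8s^4}.$$
So these terms total at most $4e^{L+4s^4}2^{-\sqrt d/2}$, which decays faster than every power of $d$.

(iii) By (i), we may replace $\mathrm{He}_k(\langle u,\cdot\rangle)$ by $q_0=B\Pi u^{\otimes k}$, where $\|B\|=\sqrt{k!}$ and $\mathbb E\|q_0\|_2\to0$. Let $q_{i+1}$ be the projection of $q_i^2$ onto degrees at most $k$, and put $e_i=\|q_i^2-q_{i+1}\|_{\mathcal K}$.

Since $f\ge0$ and $\gamma(f)\le2$, Cauchy–Schwarz gives $\|q_i\|_{\mathcal K}^2\le2(\|q_{i+1}\|_{\mathcal K}+e_i)$. By (B3), $\|q_{i+1}\|_2\le3^k\|q_i\|_2^2$. Choose $l$ with $\log L\le2^l<2\log L$. Iterating both inequalities and applying (i) to $q_l$ gives
$$\tfrac12\|q_0\|_{\mathcal K}\le(3L^{k/2})^{2^{-l}}\,3^k\|q_0\|_2+\sum_{i<l}e_i^{2^{-i-1}}.\tag{11}$$
The first term is at most $C_k\|q_0\|_2$.

To bound $e_i$, use the product formula for Hermite polynomials. The component of multiplication that maps $\mathcal H_b\otimes\mathcal H_{b'}$ to $\mathcal H_{b+b'-2j}$ contracts $j$ pairs of indices. For $b,b'\le k$ its norm is therefore at most $C_kd^{j/2}$.

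By induction, the degree-$b$ component of $q_i^2$ is a linear function of $u^{\otimes N}$, where $N=k2^{i+1}$, with norm at most $C_k^Nd^{(N-b)/4}$. Here $N=O(\log\log d)$. Applying (i) for $k<b\le2k$ gives
$$\mathbb Ee_i\le C_k^NN^{N/4}L^kd^{-1/4}\le d^{-1/5}$$
for large $d$. By Jensen's inequality, the sum in Eq. (11) has expectation at most $l\,d^{-1/(10\log L)}\to0$. □

### A.6. Proof of Theorem 4.2

Only the lower bound remains, and now $D\le d^{1/20}$. For bounded $D$, Eq. (1) suffices. So assume that $D$, and hence $d$, exceeds a large constant.

We show, for a large absolute $K$, that $(\eta',\sqrt{\eta'D/K})$ is attainable whenever $16K/D\le\eta'\le1/2$. Lemma A.4 with $\eta'=\max\{\eta,16K/D\}$ then finishes the proof. Again write $\eta$ for $\eta'$, and put $R=\sqrt{\eta D/K}$.

**Step 1: normalizing the quadratic parts.** Let $T_f=\frac12\gamma\big(f(x)(xx^\top-I)\big)$. By Lemma A.5(i), $\|T_f\|_F\le6L$. Let $A_1,\dots,A_l$ be an orthonormal basis of $\mathrm{span}\{T_f:f\in\mathcal K\}$, so $l\le m+1$.

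For $0\prec\Gamma\preceq I$, let $H(\Gamma)$ be the Gram matrix of the matrices $\tilde A_i=\Gamma^{1/2}A_i\Gamma^{1/2}$. With $\kappa=4d/D$ and $\tau=d^{-2}$, minimize
$$\log\det(H(\Gamma)+\tau^2I)-2\kappa\log\det\Gamma.$$
The objective tends to infinity as $\Gamma$ degenerates, so a minimizer exists. At the minimizer put
$$W_i=\sum_j\big((H+\tau^2I)^{-1/2}\big)_{ij}\tilde A_j,\qquad W=\sum_iW_i^2.$$
The Gram matrix of the $W_i$ is $H(H+\tau^2I)^{-1}\preceq I$. In particular, $\mathrm{tr}\,W\le l$.

Along $\Gamma^{1/2}(I+tX)\Gamma^{1/2}$, the derivative of the objective at $t=0$ is $2\,\mathrm{tr}(X(W-\kappa I))$. Every $X\preceq0$ is a feasible direction, so $W\preceq\kappa I$.

The projection onto the eigenvectors of $\Gamma$ with eigenvalue below one is also a feasible direction. Its rank is therefore at most $\mathrm{tr}\,W/\kappa\le d/2$. Hence $\mathrm{tr}\,\Gamma\ge d/2$.

Define the Frobenius contraction $\Pi(X)=\sum_i\langle W_i,X\rangle W_i$, and put
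$$v=\Gamma^{1/2}u,\qquad S_u=\Gamma^{1/2}\Pi(uu^\top)\Gamma^{1/2}.$$
If $\mathcal AX=(\langle\tilde A_i,X\rangle)_i$, then $\mathcal A(I-\Pi)=\tau^2(\mathcal A\mathcal A^*+\tau^2I)^{-1}\mathcal A$, which has norm at most $\tau$. Thus
$$|\langle T_f,\ vv^\top-S_u\rangle|\le6L\tau\qquad\text{for all }f\in\mathcal K.\tag{12}$$

**Step 2: $S_u$ has small operator norm.** Consider the tensor with entries $\sum_i(W_i)_{ab}(W_i)_{ce}$. Its flattenings satisfy the following bounds.

- The flattening $ab|ce$ has norm at most one.
- The other two balanced flattenings have norm $\|\sum_iW_i\otimes W_i\|\le\kappa$, since $\pm2W_i\otimes W_i\preceq W_i^2\otimes I+I\otimes W_i^2$.
- A flattening that isolates one index has squared norm $\|\sum_{i,j}\langle W_i,W_j\rangle W_iW_j\|\le\|W\|\le\kappa$.

Let $y,y'\sim\gamma$ be independent. Then $g=(y+y')/\sqrt2$ and $g'=(y-y')/\sqrt2$ are independent, and $yy^\top-y'y'^\top=gg'^\top+g'g^\top$. Jensen's inequality and (B2) give
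$$d\,\mathbb E\|\Pi(uu^\top)\|=\mathbb E\|\Pi(yy^\top)\|\le\sqrt d+2\,\mathbb E\Big\|\sum_i(g^\top W_ig')W_i\Big\|\le C\kappa,$$
because $\kappa\ge d^{0.95}$. So $\mathbb E\|S_u\|\le C_2/D$.

Also, $|v|\le1$ and $\mathbb E|v|^2\ge1/2$ imply $\mathbb P(|v|\ge1/2)\ge1/3$. Hence the event
$$U_0=\{|v|\ge1/2,\ \|S_u\|\le12C_2/D\}$$
has probability at least $1/4$.

**Step 3: the clean law and the outliers.** Put $\lambda=4R^2(1+2/\eta)\le10D/K$, and define
$$G_u=\mathcal N(2Rv,\ I-\lambda S_u),\qquad O_u=\mathcal N(-4Rv/\eta,\ I).$$
For large $K$, we have $\|\lambda S_u\|\le1/4$ on $U_0$, and both families satisfy Lemma A.5(ii) with $s=D$.

Expand $G_u(f)+\frac\eta2O_u(f)$ by Hermite degree.

- Degree zero contributes $(1+\eta/2)\gamma(f)$.
- Degree one cancels.
- Degree two contributes $\lambda\langle T_f,vv^\top-S_u\rangle=o(1/D)$, by Eq. (12).
- For some $u\in U_0$, Lemma A.5(ii) with $k=3$ bounds the remaining terms by $Cd^{-1/4}D^3L^{3/2}=o(1/D)$, uniformly in $f$.

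Since $O_u(f)\ge0$ and $\eta\ge16K/D$, this $u$ satisfies $\sup_{\mathcal K}G_u(f)\le1+\eta$. Its mean has norm in $[R,2R]$, as required. □

### A.7. Proof of Corollary 5.1

For (i), take $\Psi=\nabla_\vartheta\rho$.

For (ii), let $\phi_j(\cdot\,;\vartheta_1,\dots,\vartheta_{j-1})$ be the $j$th query, given the earlier answers. Take $\Psi_j(x,\vartheta)=\phi_j(x;\vartheta_1,\dots,\vartheta_{j-1})-\vartheta_j$. The unique root is the transcript of the procedure. □

### A.8. Proof of Theorem 6.1

*Upper bounds.* For $\eta\le1/100$, apply Lemma A.2 with $J=1$ and each even tensor order $s\le r$. Laws in $\mathcal S$ belong to $\mathcal P_s$ after division by $\sqrt s$, and $\mathcal P_p\subset\mathcal P_r$. For $\eta>1/100$, order two suffices.

*Lower bounds.* By scaling, the bound for $\mathcal P_p$ follows from the bound for $\mathcal S$.

The example behind Eq. (1), with $|z|=\sqrt{\log(1/\eta)}$, gives $\mathsf B_m(\mathcal S,\eta)\ge c\eta\sqrt{\log(1/\eta)}$. This suffices if $\eta>70^{-r/2}$, as one sees by taking $s=\min\{r,2\lceil\log(1/\eta)\rceil\}$. So put $k=r/2$ and assume $\eta\le70^{-k}$.

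**Step 1: a quadrature rule.** Let $\mathsf J_a$ be the symmetric tridiagonal matrix indexed by $0,\dots,k$, with off-diagonal entries $\sqrt1,\dots,\sqrt k$ and diagonal $(0,\dots,0,a)$. Let $\omega_a$ be its spectral measure at the first basis vector. Counting closed paths shows that $\omega_a$ has the standard Gaussian moments through order $r$, and that its moment of order $r+1$ is $a\,k!$.

For $a\ge3\sqrt k$, the top eigenvalue $t$ lies in $[a,a+2\sqrt k]$. By interlacing, all other eigenvalues lie in $[-2\sqrt k,2\sqrt k]$. The top eigenvector is $(\mathrm{He}_j(t)/\sqrt{j!})_{j\le k}$, and $0<\mathrm{He}_j(t)\le t^j$. So the mass $w$ at $t$ satisfies
$$t^{-2}\ge w=\Big(\sum_{j\le k}\frac{\mathrm{He}_j(t)^2}{j!}\Big)^{-1}\ge\Big(\frac k{et^2}\Big)^k.$$
This mass is continuous in $a$, is at least $70^{-k}$ at $a=3\sqrt k$, and tends to zero. Choose $a$ with $w=\eta/4$. Then $t\ge\sqrt{k/e}\,\eta^{-1/r}$.

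The law $\omega^{\rm in}=(\omega_a-w\delta_t)/(1-w)$ has mean of magnitude at least $c\sqrt r\,\eta^{1-1/r}$. Its even moments through order $r$ are at most twice the Gaussian ones, and its support lies in $[-\sqrt{2r},\sqrt{2r}]$. It is therefore sub-Gaussian with an absolute constant.

Put $a'=-a(1-w)/w$ and $\omega=(1-w)\omega_a+w\omega_{a'}$. Then $\omega$ matches the Gaussian moments through order $r+1$, and $\omega\ge(1-\eta/2)\omega^{\rm in}$.

**Step 2: hiding the rule in a random direction.** Define
$$Q_u=\int\mathcal N\big(yu/2,\ I-uu^\top/4\big)\,\omega(dy),$$
and define $G_u$ in the same way from $\omega^{\rm in}$. These are finite mixtures whose weights and atoms do not depend on $d$.

The density of $Q_u$ relative to $\gamma$ depends only on $\langle u,x\rangle$, and its Hermite components of degrees $1,\dots,r+1$ vanish. Apply Lemma A.5(iii) to degree $r+2$ and Lemma A.5(ii) to the higher degrees. This gives
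$$\mathbb E\sup_{f\in\mathcal K}|Q_u(f)-\gamma(f)|\to0.$$
So for large $d$, some $u$ satisfies
$$\sup_{\mathcal K}G_u(f)\le\frac{1+o(1)}{1-\eta/2}\le1+\eta.$$

The density of $G_u$ has $L^2(\gamma)$ norm bounded independently of $d$, so $G_u(\Omega^c)\to0$. Hence $P=G_u(\cdot\mid\Omega)$ is sub-Gaussian with an absolute constant, and $|\mu_P|\ge c\sqrt r\,\eta^{1-1/r}$.

Fix in advance an absolute $\sigma$ small enough that $\gamma^\sigma$ and every such $P^\sigma$ belong to $\mathcal S$. Let $\vartheta_0$ be a root for $\gamma^\sigma$, and apply the construction to $\varphi(x)=\Psi(\sigma x,\vartheta_0)$. By Lemma A.3, $\vartheta_0$ is also a root for an $\eta$-contamination of $P^\sigma$. The bias is therefore at least $\sigma|\mu_P|/2$. □

## B. Cited Inequalities

Below, $g$ and $g'$ are independent standard Gaussian vectors, and $C$ is absolute.

**(B1)** (Bizeul and Klartag, 2025, Theorem 1.5 and Corollary 1.6.) Let $\xi$ be isotropic and log-concave in $\mathbb R^l$. Let $N$ be a gauge, that is, a finite, nonnegative, convex and positively homogeneous function. Then
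$$\mathbb EN(g)\le C\log(l+1)\,\mathbb EN(\xi).$$

**(B2)** (Bandeira et al., 2025, Theorem 2.5, order two.) Let $A\in(\mathbb R^d)^{\otimes4}$ and $Y_{ce}=\sum_{a,b}g_ag'_bA_{abce}$. Let $\sigma$ be the largest operator norm of a flattening of $A$ that separates $c$ from $e$. Let $v$ be the largest norm among the flattenings $a|bce$, $b|ace$ and $ab|ce$. Then
$$\mathbb E\|Y\|\le C\big(\sigma+v\log^2(2d)\big).$$

**(B3)** (Janson, 1997; Ledoux and Talagrand, 1991.) Let $t\ge2$. A polynomial $q$ of degree at most $j$ satisfies $\|q(g)\|_t\le(t-1)^{j/2}\|q(g)\|_2$. A seminorm $N$ satisfies $\|N(g)\|_t\le C\sqrt t\,\mathbb EN(g)$.

**(B4)** (Talagrand's inequality; Boucheron et al., 2013, Chapter 12.) Let $\mathcal F$ be a separable class of functions with $|f|\le1$ and $P(f^2)\le a$. Put $Z=\sup_{f\in\mathcal F}|\frac1n\sum_if(X_i)-P(f)|$. With probability at least $1-e^{-t}$,
$$Z\le C\big(\mathbb EZ+\sqrt{at/n}+t/n\big).$$
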